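# Mixing of the Hardcore Model on Bounded-Degree Graphs with Large Vertex Fugacities: Two-Sided Bounds via Pathwidth after Percolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the relaxation time of the Glauber dynamics for the hardcore model from above and from below using a single graph parameter. Let $T(G,\Lambda)$ be the largest relaxation time on an $n$-vertex graph $G$ over all choices of vertex fugacities in $[0,\Lambda]$. Let $w_\varepsilon(G)$ be the largest expected pathwidth of a bipartite induced subgraph of $G$ after each edge is deleted independently with probability $\varepsilon$. For every bounded-degree graph and every $\Lambda$ above a fixed polynomial in $\log n$, we show that $\log_\Lambda T(G,\Lambda)$ lies between two values of $w_\varepsilon(G)$ with $\varepsilon=\Lambda^{-\Theta(1)}$, up to factors and additive terms of order $1+\log_\Lambda n$. For bipartite graphs of bounded degree and bounded treewidth, the factors are constant. This characterizes the bounded-degree classes with quasi-polynomial relaxation time for all polylogarithmic vertex fugacities. The lower bound rests on a Peierls estimate that needs no symmetry, lattice structure, or expansion. We obtain it by choosing the fugacities one vertex at a time, using supermodularity.

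## 1 Introduction

The hardcore model assigns to each independent set $S$ of a graph a probability proportional to $\prod_{v\in S}\lambda_v$, where $\lambda_v$ is the fugacity of the vertex $v$. The simplest way to sample from it is the Glauber dynamics, a Markov chain that inserts or deletes one vertex per step. On bounded-degree graphs this chain mixes rapidly below the tree uniqueness threshold [2]. For large fugacities its behavior depends on the structure of the graph.

Several structural conditions give rapid mixing at every fixed fugacity. Bordewich and Kang [9] treated graphs of bounded treewidth, see also [15, 23]. Dyer, Greenhill, and Müller [13] treated graphs of bounded bipartite pathwidth, and Bezáková and Sun [6] treated chordal graphs with bounded minimal separators. The proofs in [6, 13] use canonical paths [20], and their cost is governed by the number of vertices that must be remembered while the symmetric difference of two independent sets is switched. In [6] this difference is a forest, and logarithmically many vertices are remembered. Bezáková and Sun present their result as a step toward understanding the conditions under which the chain mixes rapidly. We study this question in both directions.

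Slow mixing is known for special families, such as random bipartite graphs [12], regular bipartite expanders [16], and grids [8]. The proofs use expansion, or a symmetry between the two sides of the bipartition. Recent work on phase coexistence goes well beyond lattices, but still assumes regularity and expansion [18], or symmetry together with conditions on the cycle space [10]. Energy barriers, which control the dynamics when the graph is fixed and the fugacity tends to infinity, were related to pathwidth in [3]. For the Ising model, Berger, Kenyon, Mossel, and Peres [5] bounded the relaxation time in terms of the cutwidth and proved a corresponding lower bound on regular trees.

Width alone cannot determine the mixing time. Replace every edge of an $m$-vertex cubic expander by a path of even length $\ell$. The pathwidth remains $\Theta(m)$, but the paths transmit almost no information when $\ell$ is much larger than the fugacities. We therefore measure the width after random edge deletions. Let $H_\varepsilon$ be obtained from $H$ by deleting each edge independently with probability $\varepsilon$, and define the *percolated bipartite pathwidth*
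$$w_\varepsilon(G):=\max\{\mathbb E\,\mathrm{pw}(H_\varepsilon): H\text{ is a bipartite induced subgraph of }G\}.$$
In the example, $w_\varepsilon$ is $\Theta(m)$ for $\varepsilon\ll1/\ell$, and it is bounded for $\varepsilon\ge3\ln n/\ell$.

We show that this parameter controls the worst-case relaxation time $T(G,\Lambda)$ over fugacities in $[0,\Lambda]$. Fix the maximum degree $\Delta$ and let $\Lambda\ge(C_\Delta\log n)^{4\Delta}$. Put
$$w=w_{\Lambda^{-1/(4\Delta)}}(G),\qquad w'=w_{1/(7\Delta^2\Lambda)}(G),\qquad \nu=1+\log_\Lambda n,$$
and let $\tau$ be the largest treewidth of a bipartite induced subgraph of $G$. Theorems 2 and 4 give
$$\Omega\Big(\max\Big\{\frac w\nu,\frac w\tau,\sqrt w\Big\}\Big)-1\ \le\ \log_\Lambda T(G,\Lambda)\ \le\ \begin{cases}O(\nu w'+\nu)&\text{for every }G,\\ O(w'+\nu)&\text{for bipartite }G.\end{cases}$$
The two deletion rates are polynomially related. Thus, up to these losses and a polynomial change in $\Lambda$, every bounded-degree graph either has good canonical paths for all fugacities or has a bottleneck for some. The slow instances can also be realized at any prescribed uniform fugacity, by replacing vertices with cliques. Corollary 1 states the resulting characterization of graph classes.

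The upper bounds hold for all graphs and all $\Lambda\ge1$. We route flow only between pairs of independent sets whose symmetric difference is as narrow as a percolated graph. Comparing the disagreements of two samples with percolation goes back to van den Berg and Steif [4].

The lower bound is the main contribution. Without a symmetry between the two sides, local fluctuations favor one side, and the favored side can vary from region to region. This bias grows with the volume of a region and can outweigh the cost of its boundary. We cancel it in all regions at once. The logarithm of the partition function is supermodular, so it suffices to balance the two sides along a single chain of vertex sets. We count the possible boundaries with an argument of Easo, Severo, and Tassion [14]. Finally, we build two kinds of bottlenecks, one of which comes from tree-like structures of the kind processed in [6].

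Our lower bound in terms of $w_\varepsilon$ does not reach constant $\Lambda$, because one step loses a factor of $\log n$ in the deletion rate. For constant $\Lambda$ we obtain slow mixing on bounded-degree bipartite graphs of large width that percolate uniformly (Theorem 3).

## 2 Preliminaries

Throughout, $G$ has $n\ge2$ vertices and maximum degree $\Delta\ge1$, and $\pi$ is the hardcore distribution with fugacities $\lambda_v\ge0$. A vertex of fugacity zero is never occupied. We write $\oplus$ for symmetric difference and $\delta A$ for the set of edges with exactly one end in $A$.

**Pathwidth and treewidth**

Given an ordering $u_1,\dots,u_m$ of the vertices of a graph, let $\partial_i$ be the set of vertices among $u_1,\dots,u_i$ that have a neighbor among $u_{i+1},\dots,u_m$. The *pathwidth* $\mathrm{pw}$ equals the minimum of $\max_i|\partial_i|$ over all orderings [21]. It does not increase under taking subgraphs, and it is the maximum of the pathwidths of the components.

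We need three known facts about the treewidth $\mathrm{tw}$. The first two are standard, see, for example, [19], and the third is due to Groenland, Joret, Nadara, and Walczak [17].

**Theorem 1.** *Let $H$ be a graph with $N$ vertices.*

1. *Let $k\ge1$ be an integer. Suppose that for every set $W$ of $2k+1$ vertices one can delete at most $k$ vertices so that no component contains more than $k$ vertices of $W$. Then $\mathrm{tw}(H)\le3k$.*
2. *For every real $r\ge1$ one can delete at most $r(\mathrm{tw}(H)+1)$ vertices so that every component has at most $N/r$ vertices.*
3. *If $h\ge1$ is an integer and $\mathrm{pw}(H)\ge(\mathrm{tw}(H)+1)h+2$, then $H$ contains a subdivision of the complete binary tree of height $h$.*

**Correlation inequalities**

A nonnegative function $\mathrm{wt}$ on the subsets of a finite set is *log-supermodular* if $\mathrm{wt}(P)\,\mathrm{wt}(P')\le\mathrm{wt}(P\cup P')\,\mathrm{wt}(P\cap P')$ for all $P,P'$. By the four functions theorem [1], any two families of sets then satisfy
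$$\mathrm{wt}(\mathcal X)\,\mathrm{wt}(\mathcal Y)\le\mathrm{wt}(\mathcal X\vee\mathcal Y)\,\mathrm{wt}(\mathcal X\wedge\mathcal Y),$$
where $\vee$ and $\wedge$ denote the families of pairwise unions and intersections. In particular, under the distribution proportional to $\mathrm{wt}$, increasing events are positively correlated, and so are decreasing events. This is the FKG inequality, and it also applies to percolation.

**Markov chains**

A step of the *Glauber dynamics* from $S$ chooses a uniformly random vertex $u$. If $u\in S$, it is deleted with probability $1/(1+\lambda_u)$. If $u\notin S$ and $S\cup\{u\}$ is independent, it is inserted with probability $\lambda_u/(1+\lambda_u)$. The *relaxation time* is $T_{\rm rel}=\sup_f\mathrm{Var}_\pi(f)/\mathcal E(f)$, where
$$\mathcal E(f)=\sum_S\sum_{u\in S}\frac{\pi(S)}{n(1+\lambda_u)}\big(f(S)-f(S\setminus\{u\})\big)^2 .$$
The worst-case mixing time lies between $(T_{\rm rel}-1)\ln2$ and $T_{\rm rel}\ln(4/\pi_{\min})$, see [22]. We let $T(G,\Lambda)$ be the supremum of $T_{\rm rel}$ over all fugacities in $[0,\Lambda]$.

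For a family $\mathcal A$ of independent sets, let $\partial\mathcal A$ consist of the independent sets outside $\mathcal A$ that differ from a member of $\mathcal A$ in one vertex. Taking $f$ to be the indicator of $\mathcal A$ gives
$$T_{\rm rel}\ge\frac{\pi(\mathcal A)(1-\pi(\mathcal A))}{\pi(\partial\mathcal A)}.\tag{1}$$

A *blow-up* of $G$ replaces each vertex $v$ by a clique of $b_v\ge0$ vertices and completely joins the cliques of adjacent vertices. The hardcore distribution on the blow-up with uniform fugacity $\lambda$ projects to the distribution on $G$ with $\lambda_v=b_v\lambda$. One step changes the projection in at most one vertex. Hence (1), evaluated on $G$, also bounds the relaxation time of the blow-up.

## 3 Rapid Mixing when Percolation Leaves Small Pathwidth

In this section all fugacities are at most $\Lambda$, where $\Lambda\ge1$, and $\varepsilon:=1/(7\Delta^2\Lambda)$.

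### 3.1 Symmetric differences and percolation

The canonical path between independent sets $I$ and $F$ will follow an ordering of a set $\hat M\supseteq I\oplus F$. We use two rules for choosing this set.

- *Rule A:* $\hat M=I\oplus F$.
- *Rule B:* $\hat M$ contains $I\oplus F$, and it contains every other vertex independently with probability $1/2$.

**Lemma 1.** *Fix an independent set $I$ and let $F\sim\pi$. Then $\mathbb E\,\mathrm{pw}(G[\hat M])$ is at most $w_\varepsilon(G)$ under Rule A, and at most $\mathbb E\,\mathrm{pw}(G_\varepsilon)$ under Rule B.*

*Proof.* Let $H$ be a subgraph of $G$ with a vertex cover $C$. Let $D\subseteq C$ be a random set that contains each $v\in C$ with probability at least $\Delta\varepsilon$, conditionally on $D\setminus\{v\}$. We claim that $\mathbb E\,\mathrm{pw}(H-D)\le\mathbb E\,\mathrm{pw}(H_\varepsilon)$.

Assign every edge of $H$ to one of its ends in $C$, and call a vertex lost if an edge assigned to it is missing from $H_\varepsilon$. Vertices are lost independently, each with probability at most $\Delta\varepsilon$. Revealing the vertices one at a time gives a coupling in which $D$ contains all lost vertices. Then $H-D$ is a subgraph of $H_\varepsilon$, which proves the claim.

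For Rule B take $H=G$, $C=V(G)\setminus I$, and $D=C\setminus\hat M$. The conditional probability is at least $1/(2+2\Lambda)\ge\Delta\varepsilon$.

For Rule A we first enlarge $F$ to an independent set $F'$. Go through the vertices in a fixed order. Whenever a vertex is outside the current set and has no neighbor in it, add it with probability $\theta=1/(\Delta+1)$. The probability of obtaining a given independent set $F'\supseteq F$ is $\theta^{|F'\setminus F|}(1-\theta)^{x}$, where $x$ counts the vertices outside $F'$ that have neither a neighbor in $F$ nor an earlier neighbor in $F'$.

Removing one vertex from $F$ increases $x$ by at most $\Delta$. So, given $F'$ and $F\setminus\{v\}$, the odds that a vertex $v\in F'$ is missing from $F$ are at least $\theta(1-\theta)^\Delta/\Lambda\ge1/(e(\Delta+1)\Lambda)$. The corresponding probability is at least $1/(7\Delta\Lambda)=\Delta\varepsilon$. Now condition on $F'$ and apply the claim to the bipartite graph $H=G[I\cup F']$, with $C=F'\setminus I$ and $D=C\setminus F$. $\square$

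### 3.2 Canonical paths and their congestion

Fix an integer $k\ge0$ and let $p(I,F)$ be the probability that $\mathrm{pw}(G[\hat M])\le k$. When this event occurs we define a path from $I$ to $F$.

Let $M=I\oplus F$. Take an optimal ordering $u_1,\dots,u_m$ of $G[\hat M]$ that depends only on $\hat M$, and let $Q_i=\{u_1,\dots,u_i\}$. Put
$$S_i=(I\cap F)\ \cup\ \big((M\cap F\cap Q_i)\setminus\partial_i\big)\ \cup\ \big((M\cap I)\setminus Q_i\big),$$
and define $\eta_i$ in the same way with $I$ and $F$ exchanged. Both sets are independent, since every edge from $Q_i$ to $\hat M\setminus Q_i$ has an end in $\partial_i$. Moreover, $S_0=I$ and $S_m=F$.

The sets $S_{i-1}$ and $S_i$ agree outside $D_i:=\partial_{i-1}\cup\{u_i\}$, which contains $\partial_i$ and has at most $k+1$ vertices. We move from $S_{i-1}$ to $S_i$ by deleting the vertices of $S_{i-1}\setminus S_i$ and then inserting those of $S_i\setminus S_{i-1}$. After erasing loops, we have a path of length at most $n^2$.

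**Lemma 2.** *Let $\beta=3n$ under Rule A and $\beta=6$ under Rule B. For every function $f$,*
$$\sum_{I,F}\pi(I)\pi(F)\,p(I,F)\,(f(I)-f(F))^2\le4n^4\Lambda(\beta\Lambda)^{k+1}\mathcal E(f).$$

*Proof.* Fix a transition between $S$ and $S\setminus\{u\}$. If a path uses it, then $S_{i-1}\cap S_i\subseteq S\subseteq S_j$ for some $i$ and some $j\in\{i-1,i\}$. Let $\eta=\eta_j$ and $D=M\setminus(S\cup\eta)$. Then $D\subseteq D_i$, $S\cap\eta=I\cap F$, and $M$ is the disjoint union of $S\oplus\eta$ and $D$. Hence
$$\pi(I)\pi(F)\le\Lambda^{k+1}\pi(S)\pi(\eta).$$
Label each vertex of $D$ according to whether it lies in $I$ or in $F$. The pair $(I,F)$ is determined by $S$, $\eta$, $\hat M$, $j$, and the labeled set $D$. There are at most $2n$ choices of $(i,j)$.

Under Rule A there are at most $(2n+1)^{k+1}$ labeled sets $D$, and each of them determines $\hat M$.

Under Rule B there are $2^{n-|S\oplus\eta|}$ choices of $\hat M$. Each has probability $2^{|M|-n}\le2^{k+1}2^{|S\oplus\eta|-n}$, and each allows at most $3^{k+1}$ labeled sets $D\subseteq D_i$.

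We sum over $\eta$. In both cases, for independent $I,F\sim\pi$, the probability that the path exists and uses the transition is at most $2n(\beta\Lambda)^{k+1}\pi(S)$. The lemma follows from the Cauchy–Schwarz inequality along each path and the bound $n(1+\lambda_u)\le2n\Lambda$. $\square$

**Theorem 2.** *For every graph $G$, every $\Lambda\ge1$, and $\varepsilon=1/(7\Delta^2\Lambda)$,*
$$T(G,\Lambda)\le16n^4\Lambda\cdot\min\Big\{(3n\Lambda)^{4w_\varepsilon(G)+1},\ (6\Lambda)^{4\,\mathbb E\,\mathrm{pw}(G_\varepsilon)+1}\Big\}.$$

*Proof.* Use either rule. Let $w$ be the corresponding bound from Lemma 1, and let $k=\lfloor4w\rfloor$. By Markov's inequality, $\sum_F\pi(F)p(I,F)\ge3/4$ for every $I$. Therefore $\sum_F\pi(F)\min\{p(I,F),p(I',F)\}\ge1/2$ for all $I,I'$, and so
$$(f(I)-f(I'))^2\le4\sum_F\pi(F)\Big(p(I,F)(f(I)-f(F))^2+p(I',F)(f(I')-f(F))^2\Big).$$
Averaging over $I,I'\sim\pi$ shows that $\mathrm{Var}_\pi(f)$ is at most four times the left-hand side in Lemma 2. $\square$

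For bipartite $G$ we have $\mathbb E\,\mathrm{pw}(G_\varepsilon)=w_\varepsilon(G)$. Up to constants in the exponent, the first bound contains the result of [13]. The second gives polynomial relaxation time at fixed $\Lambda$ whenever percolation leaves expected pathwidth $O(\log n)$. The random superset in Rule B resembles the one used in the field dynamics [11].

## 4 Slow Mixing when Percolation Leaves Large Pathwidth

### 4.1 Sturdy subgraphs and their contours

Let $0<z\le1/2$. A graph $U$ with a root $\rho$ is *$z$-sturdy* if every vertex is connected to $\rho$ in $U_z$ with probability at least $1/2$.

**Lemma 3.** *Let $0<\varepsilon<1$ and $z=\varepsilon/\lceil3\log_2n\rceil$. Then $G$ has a $z$-sturdy bipartite induced subgraph $U$ with $\mathrm{pw}(U)\ge w_\varepsilon(G)-1$.*

*Proof.* Let $H$ attain $w_\varepsilon(G)$ and fix $\rho\in V(H)$. Starting from $H$, repeatedly delete a vertex whose probability of being connected to $\rho$, in the $\varepsilon$-percolation of the current graph, is below $n^{-3}$. Let $U^\rho$ be the final graph.

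Each deletion changes the percolation component of $\rho$ with probability less than $n^{-3}$. So, with probability at least $1-1/n$, for every $\rho$ the component of $\rho$ in $H_\varepsilon$ is a subgraph of $U^\rho$. Hence $w_\varepsilon(G)\le\max_\rho\mathrm{pw}(U^\rho)+1$.

Let $\ell=\lceil3\log_2n\rceil$. The intersection of $\ell$ independent $z$-percolations is a percolation with deletion probability at most $\varepsilon$. If a vertex is connected to $\rho$ in $U^\rho_z$ with probability $y$, it follows that $y^\ell\ge n^{-3}\ge2^{-\ell}$. Thus every $U^\rho$ is $z$-sturdy. $\square$

Until Theorem 3, $U$ is a $z$-sturdy bipartite graph of maximum degree at most $d$, with vertex set $V$ and $N=|V|\ge2$. A *contour* is a nonempty set $B\subseteq V\setminus\{\rho\}$ such that both $U[B]$ and $U-B$ are connected.

The next lemma adapts the argument of Easo, Severo, and Tassion [14] to finite rooted graphs. We include the proof.

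**Lemma 4.** *Let $K=2^{14}/z$. For every $v\in V$ and every $0\le x\le1/K$,*
$$\sum_{\text{contours }B\ni v}x^{|\delta B|}\le Kx.$$

*Proof.* Since $|\delta B|\ge1$, it suffices to treat $x=1/K$. Fix a contour $B\ni v$, and let $J$ be the set of its vertices that are incident to $\delta B$. Consider $z$-percolation on $U[B]$, and write $\leftrightarrow$ for connection in it. By sturdiness, $\Pr[u\leftrightarrow J]\ge1/2$ for all $u\in B$.

We build a set $X$, starting from $\{v\}$. Suppose that some $u\in B$ has $\Pr[u\leftrightarrow X]\le1/4$. As $U[B]$ is connected, we can choose such a $u$ with a neighbor whose probability exceeds $1/4$. By the FKG inequality, $\Pr[u\leftrightarrow X]\ge1/8$. We add $u$ to $X$ and repeat. At the end, $\Pr[u\leftrightarrow X]>1/4$ for all $u\in B$.

Each vertex of $X$ is, with probability at least $1/4$, connected to $J$ but to no earlier vertex of $X$. Such vertices lie in distinct components that meet $J$, so $|X|\le4|J|$. By the FKG inequality again, all of $J$ is connected to $v$ with probability at least $8^{-|X|}4^{-|J|}\ge2^{-14|\delta B|}$.

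Let $E_B$ be the event that this happens and that all edges of $\delta B$ are deleted. Then $\Pr[E_B]\ge K^{-|\delta B|}$. On $E_B$, remove from $U$ the vertices of the percolation component of $v$. The component of $\rho$ in the remaining graph is exactly $V\setminus B$. So the events $E_B$ are disjoint, and their probabilities sum to at most one. $\square$

### 4.2 Choosing the fugacities

Fix $\lambda>0$ and $R\ge2000$, and put
$$\bar\lambda=\max\{1,\lambda\},\qquad t=2^{2d+3}\bar\lambda KR^2.$$
Let $V_1,V_2$ be the sides of $U$. We use fugacities $\lambda_v=t^{\deg v}s_v$ on $V_1$ and $\lambda_v=t^{\deg v}/s_v$ on $V_2$, where the numbers $s_v>0$ are still to be chosen. Write $s(A)=\prod_{v\in A}s_v$.

We represent an independent set $I$ by the set $P=(I\cap V_1)\cup(V_2\setminus I)$. The *sign* of a vertex is $+$ if it lies in $P$, and $-$ otherwise. The sets $P$ that arise are those with no edge between $P\cap V_1$ and $V_2\setminus P$, and they are closed under unions and intersections.

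The edges of $\delta P$ are exactly those with no end in $I$, so $\sum_{v\in I}\deg v=|E(U)|-|\delta P|$. Hence $\pi$ is proportional to
$$\mathrm{wt}(P)=t^{-|\delta P|}s(P).$$
We give all other sets weight zero. Since cut sizes are submodular, $\mathrm{wt}$ is log-supermodular.

We say that $P$ *follows* a set $Q$ if every edge of $\delta Q$ has sign $+$ at its end in $Q$ and sign $-$ at its other end. Write $\bar Q=V\setminus Q$. If $P$ has positive weight and follows $Q$, then $\delta P$ is the disjoint union of $\delta Q$, $\delta(P\cup\bar Q)$, and $\delta(P\setminus Q)$, with every cut edge oriented as before. Therefore
$$\mathrm{wt}(P)=t^{-|\delta Q|}\cdot\frac{\mathrm{wt}(P\cup\bar Q)}{s(\bar Q)}\cdot\mathrm{wt}(P\setminus Q).\tag{2}$$

The following lemma is our Peierls estimate.

**Lemma 5.** *The numbers $s_v$ can be chosen so that:*

1. *Every $\lambda_v$ is a positive integer multiple of $\lambda$, and $\lambda_v\le(4t)^d$.*
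2. *Each sign of $\rho$ has probability at least $1/3$.*
3. *For every $Q\subseteq V$, conditionally on $P\cap\{\rho\}=Q\cap\{\rho\}$, the set $P$ follows $Q$ with probability at most $(2/t)^{|\delta Q|}$.*

*Proof.* For $A\subseteq V$, define the partition functions with a constant sign outside $A$:
$$Z^+(A)=\sum_{P\supseteq\bar A}\frac{\mathrm{wt}(P)}{s(\bar A)},\qquad Z^-(A)=\sum_{P\subseteq A}\mathrm{wt}(P).$$
They depend only on the $s_v$ with $v\in A$, and $Z^\pm(\emptyset)=1$. By the four functions theorem, both are log-supermodular functions of $A$. In other words, $Z^\pm(A\cup\{v\})/Z^\pm(A)$ is nondecreasing in $A\subseteq V\setminus\{v\}$.

Take a spanning tree of $U$ rooted at $\rho$, and list the vertices as $\rho=v_0,v_1,\dots,v_{N-1}$, with parents before children. Let $A_j=\{v_j,\dots,v_{N-1}\}$ and $A_N=\emptyset$. For $j\ge1$ put
$$a^\pm_{v_j}=Z^\pm(A_j)/Z^\pm(A_{j+1}),\qquad a^\pm(A)=\prod_{v\in A}a_v^\pm.$$
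Adding the vertices of a set $A\subseteq A_1$ in decreasing order of index gives
$$Z^\pm(A)\le a^\pm(A),\qquad Z^\pm(A_j)=a^\pm(A_j).\tag{3}$$
This is the classical greedy bound for supermodular functions [24].

Let $\phi_v$ be the product of $a_u^+/a_u^-$ over $v$ and all its descendants $u$. We choose $s_{v_{N-1}},\dots,s_{v_1}$ in this order, maintaining
$$1/2\le\phi_v\le2.\tag{4}$$

Suppose that (4) holds on $A_{j+1}$, where $j\ge0$, and let $A\subseteq A_{j+1}$. Each ratio $a_u^+/a_u^-$ equals $\phi_u$ divided by the product of $\phi_c$ over the children $c$ of $u$. So in $a^+(A)/a^-(A)$ everything cancels except one factor $\phi_c^{\pm1}$ for each tree edge in $\delta A$. Together with (3), this gives
$$Z^\mp(A)\,Z^\pm(A_{j+1}\setminus A)\le2^{|\delta A|}Z^\pm(A_{j+1}).\tag{5}$$

Now let $j\ge1$ and $v=v_j$. Splitting according to the sign of $v$, we can write
$$a_v^+=s_v+\alpha^+,\qquad a_v^-=1+s_v\alpha^-,$$
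where $\alpha^\pm\ge0$ do not depend on $s_v$. We claim that $\alpha^\pm\le2^{-d-2}$.

The quantity $\alpha^+Z^+(A_{j+1})$ is the contribution to $Z^+(A_j)$ of the sets $P$ with $v\notin P$. For such a set, let $C$ be the component of $U[P]$ that contains the connected set $V\setminus A_j$. Let $B$ be the component of $U-C$ that contains $v$. Then $B\subseteq A_j$ is a contour, and $P$ follows $\bar B$. By (2),
$$\alpha^+Z^+(A_{j+1})\le\sum_B t^{-|\delta B|}Z^+(A_j\setminus B)\,Z^-(B\setminus\{v\}),$$
where $B$ ranges over the contours with $v\in B\subseteq A_j$. We apply (5) with $A=B\setminus\{v\}$, for which $|\delta A|\le|\delta B|+d$. Lemma 4 then gives $\alpha^+\le2^d\cdot2K/t\le2^{-d-2}$. Exchanging the signs gives the same bound for $\alpha^-$.

Let $m_v\in[2^{-d},2^d]$ be the product of $\phi_c$ over the children of $v$. Choose any $s_v$ with
$$2^{-1/2}\le s_vm_v\le2^{1/2}.\tag{6}$$
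Then $\alpha^+/s_v$ and $s_v\alpha^-$ are at most $2^{-3/2}<\sqrt2-1$. Hence
$$\phi_v=s_vm_v\,\frac{1+\alpha^+/s_v}{1+s_v\alpha^-}$$
satisfies (4). Finally, we choose $s_\rho$ by the same rule (6).

Condition (6) lets $\lambda_v$ range over an interval $[y,2y]$ with $y\ge2^{-d-1/2}t\ge\lambda$ and $2y\le2^{d+1/2}t^d\le(4t)^d$. Such an interval contains a multiple of $\lambda$, which gives part 1.

The two signs of $\rho$ have total weights $s_\rho Z^+(A_1)$ and $Z^-(A_1)$. Their ratio is $s_\rho m_\rho$, which gives part 2.

For part 3, suppose that $\rho\in Q$. By (2) and (5), the sets $P\ni\rho$ that follow $Q$ have total weight at most
$$t^{-|\delta Q|}s_\rho Z^+(Q\setminus\{\rho\})\,Z^-(\bar Q)\le(2/t)^{|\delta Q|}s_\rho Z^+(A_1).$$
The case $\rho\notin Q$ is symmetric. $\square$

We keep these fugacities from now on. For $X\subseteq W\subseteq V$, define
$$\kappa_W(X)=\min\{|\delta Q|:Q\cap W=X\}.$$
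A typical $P$ may have many cut edges. The next lemma shows that few of them are needed to explain the signs on a small set.

**Lemma 6.** *Let $k\ge1$ and $|W|\le kR$. Then:*

1. $\Pr[\kappa_W(P\cap W)\ge k]\le(e/R)^k$.
2. *Each of the events $W\subseteq P$ and $W\cap P=\emptyset$ has probability at least $\frac13(1-R^{-2})^{|W|}\ge\frac13e^{-k}$.*

*Proof.* Condition on the sign of $\rho$. Let $\ell(v)$ be the least number of edges of $\delta P$ on a path from $\rho$ to $v$. Its parity determines the sign of $v$. It changes by one across each edge of $\delta P$ and does not change across other edges.

For each $i\ge0$ the set $\{\ell\le i\}$ is connected, so the components of $\{\ell>i\}$ are contours. All these contours have pairwise disjoint edge boundaries, and a vertex $v$ lies in exactly $\ell(v)$ of them.

Let $\Gamma$ be the family of those contours that meet $W$. Give each vertex the sign of $\rho$, reversed once for every member of $\Gamma$ that contains it, and let $Q$ be the resulting set of $+$ vertices. Then $Q\cap W=P\cap W$, and $\delta Q$ is the disjoint union of the sets $\delta B$ with $B\in\Gamma$.

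If $B\in\Gamma$, every contour of $P$ that contains an end of an edge of $\delta B$ contains $B$, and hence belongs to $\Gamma$. So these ends have the same signs in $Q$ as in $P$, and $P$ follows $Q$.

The set $Q$ is determined by $\Gamma$, and $\kappa_W(P\cap W)\le\sum_{B\in\Gamma}|\delta B|$. We apply Lemma 5 and sum over the families $\Gamma$ for which this sum is at least $k$. Using Lemma 4,
$$\Pr[\kappa_W(P\cap W)\ge k]\le R^{-k}\prod_{\text{contours }B\text{ meeting }W}\Big(1+(2R/t)^{|\delta B|}\Big)\le R^{-k}e^{2RK|W|/t}\le(e/R)^k.$$

For part 2, suppose that $v$ and $\rho$ have different signs. Then $P$ follows the outermost contour containing $v$, or its complement, depending on the sign of $\rho$. By Lemmas 4 and 5, this has conditional probability at most $2K/t\le R^{-2}$. The conditional distribution is still log-supermodular, so the FKG inequality and part 2 of Lemma 5 finish the proof. $\square$

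### 4.3 Two bottlenecks

Let $k\ge1$ be an integer. Call $W$ *$k$-blocked* if every sequence of subsets of $W$ that leads from $\emptyset$ to $W$, changing one element at a time, contains a set $X$ with $\kappa_W(X)\ge k$.

**Lemma 7.** *If $U$ has a $k$-blocked set of at most $kR$ vertices, then $T_{\rm rel}\ge R^{k/2}/6$.*

*Proof.* Let $W$ be such a set. Let $\mathcal A$ be the event that $P\cap W$ can be reached from $\emptyset$ by single-element changes using only sets with $\kappa_W<k$. It contains the event $W\cap P=\emptyset$ and is disjoint from the event $W\subseteq P$. Every state in $\partial\mathcal A$ has $\kappa_W(P\cap W)\ge k$. Lemma 6 and (1) give $T_{\rm rel}\ge(R/e^2)^k/6\ge R^{k/2}/6$. $\square$

**Lemma 8.** *If $U$ has no $k$-blocked set of at most $kR$ vertices, then $\mathrm{tw}(U)\le3k$ and $\mathrm{pw}(U)\le k(2+4\log_RN)$.*

*Proof.* Let $|W|=2k+1$. Since $W$ is not $k$-blocked, some $k$-element subset $X$ is separated from $W\setminus X$ by fewer than $k$ edges. Delete one end of each of these edges and one vertex of $W\setminus X$. No component now contains more than $k$ vertices of $W$. So $\mathrm{tw}(U)\le3k$ by Theorem 1.

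Let $U'$ be an induced subgraph of $U$ with $N'$ vertices. By Theorem 1 with $r=R/4$, it has a set $W$ of at most $kR$ vertices such that every component of $U'-W$ has at most $4N'/R\le N'/\sqrt R$ vertices.

As $W$ is not $k$-blocked, there are sets $\emptyset=Q_0,Q_1,\dots,Q_m=V(U')$ with $|\delta Q_i|<k$ in $U'$ and $|(Q_i\setminus Q_{i-1})\cap W|\le1$. We make them nested by the argument of Bienstock and Seymour [7]. Among such sequences of length $m$, minimize first $\sum_i|\delta Q_i|$ and then $\sum_i|Q_i|$.

For $1<i<m$ we have $|\delta(Q_{i-1}\cup Q_i)|\ge|\delta Q_i|$, since otherwise the union could replace $Q_i$. By submodularity, $|\delta(Q_{i-1}\cap Q_i)|\le|\delta Q_{i-1}|$. The intersection can replace $Q_{i-1}$, so minimality forces $Q_{i-1}\subseteq Q_i$.

Order $V(U')$ by the layers $Q_i\setminus Q_{i-1}$. Within a layer, put its vertex of $W$ first, if there is one. Then list the components of the rest of the layer one after another, each in an optimal order.

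Consider a prefix that ends in layer $i$. A vertex of the prefix with a later neighbor is incident to $\delta Q_{i-1}\cup\delta Q_i$, or is the layer's vertex of $W$, or has a later neighbor in the current component. Hence
$$\mathrm{pw}(U')\le2k+\mathrm{pw}(U'-W).$$
We iterate on the components of $U'-W$. After $\lceil2\log_RN\rceil$ rounds only single vertices remain. $\square$

The factor $\log_RN$ is lost on tree-like graphs, where small costs accumulate over many levels. To capture these costs we use recursive majority, as Berger et al. [5] did for the Ising model on regular trees. Here the tree is only a subgraph of $U$.

**Lemma 9.** *If $U$ contains a subdivision of the complete binary tree of height $2k$, then $T_{\rm rel}\ge R^{k/2}/6$.*

*Proof.* Start at the root of the binary tree and repeatedly select three of the four grandchildren. This gives a ternary tree of height $k$ whose nodes are vertices of $U$. Each internal node is joined to its three children by a subtree of $U$, and these subtrees are edge-disjoint.

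Call an internal node *broken* if it and its children do not all have the same sign. Suppose that all nodes of a nonempty set $Y$ are broken, and let $W$ consist of these nodes and their children. Then $|W|\le4|Y|$ and $\kappa_W(P\cap W)\ge|Y|$. By Lemma 6, this has probability at most $q^{|Y|}$, where $q=e/R$.

The *vote* of a leaf is its sign, and the vote of an internal node is the majority of its children's votes. A node is *wrong* if its vote differs from its sign. A wrong node is broken or has two wrong children.

We define families $\mathcal Y(x)$ recursively. For a leaf, $\mathcal Y(x)$ is empty. For an internal node, it consists of $\{x\}$ and all unions $Y\cup Y'$ of members of the families of two distinct children. If $x$ is wrong, then some member of $\mathcal Y(x)$ consists of broken nodes. By induction,
$$\sum_{Y\in\mathcal Y(x)}q^{|Y|}\le q+3(2q)^2\le2q.$$

Let $\mathcal A$ be the event that the root of the ternary tree votes $+$. Both $\mathcal A$ and its complement have probability at least $\frac13(1-R^{-2})-2q\ge\frac14$.

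In a state of $\partial\mathcal A$, changing the sign of some leaf changes the vote of the root. At each of the $k$ ancestors $x$ of this leaf, the two children off the path have different votes. So $x$ is broken, or one of these two children is wrong. The resulting sets of broken nodes are disjoint for different ancestors. Summing over the leaves gives
$$\pi(\partial\mathcal A)\le3^k(q+4q)^k=(15e/R)^k\le R^{-k/2},$$
and (1) completes the proof. $\square$

### 4.4 The lower bounds

**Theorem 3.** *Let $U$ be a $z$-sturdy bipartite graph with $N\ge2$ vertices and maximum degree at most $d$. Let $\lambda>0$ and $R\ge2000$. There are fugacities, all multiples of $\lambda$ and at most $(2^{2d+19}\bar\lambda R^2/z)^d$, for which*
$$T_{\rm rel}\ge\tfrac16R^{\gamma/2},\qquad\text{where}\quad\gamma=\max\Big\{\frac{\mathrm{tw}(U)}3,\ \frac{\mathrm{pw}(U)}{4\,\mathrm{tw}(U)},\ \frac{\mathrm{pw}(U)}{2+4\log_RN}\Big\}-2.$$
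*The same bound holds for the corresponding blow-up at uniform fugacity $\lambda$.*

*Proof.* Use the fugacities of Lemma 5. We may assume that $\gamma>0$, and we let $k=\lceil\gamma\rceil$. If the first or third term attains the maximum, then $k$ is smaller than that term, and Lemmas 8 and 7 apply.

Otherwise $\mathrm{pw}(U)\ge4(k+1)\,\mathrm{tw}(U)\ge2k(\mathrm{tw}(U)+1)+2$, and Theorem 1 and Lemma 9 apply. All these bounds come from (1), so they also hold for the blow-up. $\square$

For fixed $z$, $d$, $\lambda$, and $R$, the fugacities in Theorem 3 are bounded by a constant.

**Theorem 4.** *Suppose that every bipartite induced subgraph of $G$ has maximum degree at most $d$ and treewidth at most $\tau$. Let $\lambda>0$ and $\Lambda\ge(2^{2d+21}\bar\lambda\log_2n)^{4d}$. Put $w=w_{\Lambda^{-1/(4d)}}(G)$ and $\nu=1+\log_\Lambda n$. Then*
$$\log_\Lambda T(G,\Lambda)\ge\frac1{128d^2}\max\Big\{\frac w\nu,\ \frac w\tau,\ \sqrt w\Big\}-1.$$
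*The same bound holds for the relaxation time, at uniform fugacity $\lambda$, of some blow-up of $G$ whose cliques have at most $\Lambda/\lambda$ vertices.*

*Proof.* The claim is trivial for $w\le2$. Otherwise let $R=\Lambda^{1/(4d)}$ and apply Lemma 3 with $\varepsilon=1/R$. We obtain a $z$-sturdy subgraph $U$ with $1/z\le4R\log_2n$ and $\mathrm{pw}(U)\ge w-1$.

Give $U$ the fugacities of Theorem 3, and give all other vertices fugacity zero. The fugacities are at most $(2^{2d+21}\bar\lambda R^3\log_2n)^d\le R^{4d}=\Lambda$.

We have $2+4\log_RN\le16d\nu$ and $\mathrm{tw}(U)\le\tau$. Also, the larger of the first two terms in the definition of $\gamma$ is at least $\sqrt{\mathrm{pw}(U)}/4$. Hence
$$\gamma\ge\frac1{16d}\max\{w/\nu,\ w/\tau,\ \sqrt w\}-3.$$
The claim follows from $T_{\rm rel}\ge R^{(\gamma-1)/2}$. $\square$

One can always take $d=\Delta$. The theorem also covers graphs of unbounded degree that have no induced $K_{1,d+1}$. Combining it with Theorem 2 gives our characterization. Quasi-polynomial means at most $\exp((\log n)^{O(1)})$, and the implied constants below may depend on $a$.

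**Corollary 1.** *Let $\mathcal G$ be a class of graphs of bounded degree, and fix $\lambda>0$. The following statements about the $n$-vertex graphs $G\in\mathcal G$, for large $n$, are equivalent.*

1. *For every $a>0$, $T(G,(\log n)^a)$ is quasi-polynomial.*
2. *For every $a>0$, the Glauber dynamics at uniform fugacity $\lambda$ mixes in quasi-polynomial time on all blow-ups of $G$ whose cliques have at most $(\log n)^a$ vertices.*
3. *For every $a>0$, $w_{(\log n)^{-a}}(G)$ is at most polylogarithmic.*

*Proof.* The parameter $w_\varepsilon$ is nonincreasing in $\varepsilon$. So each of the first two statements implies the third, by Theorem 4 with $\Lambda$ a large enough power of $\log n$. The third implies the first by Theorem 2.

For the remaining implication, let $G'$ be such a blow-up. In a bipartite induced subgraph of $G'$, two vertices from the same clique form a whole component. The rest of the subgraph is isomorphic to an induced subgraph of $G$. Hence $w_\varepsilon(G')\le w_\varepsilon(G)+1$. The degrees of $G'$ are polylogarithmic and $\ln(1/\pi_{\min})$ is polynomial in $n$, so Theorem 2 with $\Lambda=\bar\lambda$ gives the second statement. $\square$

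We close with two questions that we have not settled. Does Theorem 4 hold for constant $\Lambda$? The only obstacle in our proof is the factor $\log n$ in Lemma 3. And can the maximum in Theorem 4 be replaced by $w$? For bipartite graphs of bounded degree this would match Theorem 2, up to constants in the exponents and a polynomial factor in $n$.
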